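# THE NUMBER OF LOCAL MINIMA OF THE (s, S) COST FUNCTION

Claude

*Autonomous unpublished manuscript*

## THE 1 + p/h LAW

**Abstract**

The number of iterations of the 45-degrees algorithm of Bázsa and den Iseger (2001) is bounded by the number $N$ of local minima of the average cost of $(s,S)$ policies. We ask how large $N$ is. It can be infinite, even for a smooth demand density. Suppose, however, that holding and backlogging costs are linear, with rates $h$ and $p$, and that the demands and the lead time demand have finite means. Then $N$ is finite for almost every ordering cost $K$, and its average over $0<K<T$ is at most $1+p/h+o(1)$ as $T\to\infty$. If the demand distribution is spread out, the average tends to $1$. For every other distribution it tends to exactly $1+p/h$, for almost every value of $p/h$. For irrational $p/h$ we compute the transition between the two values along the Erlang family. We also bound the average number of local minima to the left of the optimum. With zero lead time it is at most $(e-1)(1+p/h)$, for every $T$ and every demand distribution with finite mean.

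## 1. Introduction

This article counts the local minima of the average cost function of an $(s,S)$ inventory system. The function is in general not unimodal, which is why the methods of Veinott and Wagner (1965), Federgruen and Zipkin (1985) and Zheng and Federgruen (1991) do more than a local search. Bázsa and den Iseger (2001) move directly from one local minimum to a better one. They bound the number of their iterations by the number $N$ of local minima, which they take to be finite but do not estimate.

The closest earlier result that we know of is due to Sahin (1982): for linear costs and a concave renewal function, every local minimum is global. Wagner, O'Hagan and Lundh (1965) found empirically that Fibonacci search gives nearly optimal policies. We know of no estimate of $N$ for general demand.

Our approach is to let the ordering cost $K$ vary. Bázsa and den Iseger locate the stationary policies at the intersections of two aid functions $\phi$ and $\psi$, and show that neither rises faster than 45 degrees. We add two observations.

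(a) The function $\psi$ does not depend on $K$. Each point of its graph is stationary for at most one ordering cost $k(S)$, and the local minima for all $K$ can be read off from the level crossings of the single function $k$.

(b) The function $k$ falls only where $\psi$ rises. Hence the 45-degree property limits its total descent, and with it the average number of crossings.

These observations give an exact counting formula (Theorem 3.1). For linear costs and large $K$ it says that the average of $N-1$ is at most $p/h$ times the average of $(\psi')^+$, with equality in nondegenerate cases. For spread out demand, $\psi$ eventually almost never rises. For all other demands and almost every $p/h$, it eventually rises at exactly 45 degrees almost everywhere, although it tends to $-\infty$. This produces the two averages $1$ and $1+p/h$ (Theorem 4.2).

Sections 4.2–4.4 treat integer demands, Erlang demands and smooth convex costs. Section 5 gives the bound for finite $T$.

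Counting crossings by integrating over the level is an idea of Banach (1925), familiar also from Kac (1943). Averaging a complexity parameter over the data is in the spirit of Spielman and Teng (2004). The asymptotic study of large $K$ goes back to Roberts (1962).

## 2. The model and the critical ordering cost

The individual demands are i.i.d. copies of $Y>0$, with distribution $F$ and mean $\mu<\infty$. Let $U=\sum_{n\ge0}F^{*n}$ be the renewal measure, $U(x)=U([0,x])$ and $W(x)=\int_0^xU(t)\,dt$. Both functions vanish for $x<0$.

The cost rate $c:\mathbb R\to\mathbb R$ is convex and tends to $\infty$ at both ends. Its right derivative is $c'$ and its set of minimizers is $[s_*,s^*]$. With the ordering cost $K>0$ normalized as in Bázsa and den Iseger (2001), the average cost is

$$C_K(s,S)=\frac{K+\int_{[0,S-s]}c(S-t)\,U(dt)}{U(S-s)},\qquad s\le S. \tag{2.1}$$

Define

$$V(s,S)=\int_{[0,S-s]}\big(c(s)-c(S-t)\big)U(dt)=-\int_s^Sc'(x)U(S-x)\,dx \tag{2.2}$$

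and $H(\Delta,S)=\int_{[0,\Delta]}c'(S-t)\,U(dt)$. Then $C_K(s,S)-c(s)$ has the sign of $K-V(s,S)$.

The next two lemmas adapt Lemma 2.1 and Proposition 4.3 of Bázsa and den Iseger. We prove them because we do not assume a renewal density.

**Lemma 2.1.** *The equation $V(s,S)=K$ has a unique solution $s=\phi_K(S)$. It satisfies $\phi_K(S)<\min(S,s_*)$ and*

$$\min_sC_K(s,S)=c(\phi_K(S)). \tag{2.3}$$

*The function $\phi_K$ is locally Lipschitz. Wherever it is differentiable, $\phi_K'(S)$ has the sign of $-H(S-\phi_K(S),S)$.*

*Proof.* By (2.2), $V\le0$ for $\min(S,s_*)\le s\le S$, and $V$ increases strictly and continuously to $\infty$ as $s$ decreases from $\min(S,s_*)$. This gives the solution.

Put $g=c(\phi_K(S))$. As $t$ grows, $g-c(S-t)$ takes the signs $-,+,-$, of which the first may be missing. The last change is at $t=S-\phi_K(S)$. Hence $\int_{[0,S-s]}(g-c(S-t))U(dt)\le K$ for all $s$, with equality at $s=\phi_K(S)$. This is (2.3).

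The formula $V(s,S)=\int\big(c(s)-c(\max(S-t,s))\big)U(dt)$ shows that $V$ is locally Lipschitz, with right derivative $-H(S-s,S)$ in $S$. Near $(\phi_K(S),S)$ its difference quotients in $s$ lie between two negative constants. So for $S'$ near $S$, the increment $\phi_K(S')-\phi_K(S)$ equals $V(\phi_K(S),S')-K$ times a factor lying between two positive constants. The remaining claims follow. □

In particular, $\phi_K$ is strictly increasing up to $s_*$ and nondecreasing up to $s^*$.

By (2.3), the local minima of the cost, with the reorder level chosen optimally, are the local maxima of $\phi_K$. We count a flat maximum once. Precisely, a *peak* is a maximal interval of constancy of $\phi_K$, possibly a point, which has a neighborhood on which $\phi_K$ takes no larger value. Let $N(K)$ be the number of peaks and $N_b(K)$ the number contained in $(-\infty,b]$.

To define the second aid function, let $Q(r)=\min\{x\ge0:U(x)\ge r\}$. The measure $U$ is the image under $Q$ of Lebesgue measure on $(0,\infty)$. Therefore

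$$H(\Delta,S)=\Lambda(U(\Delta),S),\qquad\text{where }\ \Lambda(u,S)=\int_0^uc'(S-Q(r))\,dr.$$

The function $\Lambda$ is concave in $u$ and nondecreasing in $S$. For $S>s^*$ it is positive for small $u$ and tends to $-\infty$. So it has a unique positive zero $u(S)$, which is nondecreasing in $S$. For $S>s^*$ put

$$\delta(S)=Q(u(S)),\qquad\psi(S)=S-\delta(S),\qquad k(S)=V(\psi(S),S), \tag{2.4}$$

and put $k(S)=0$ for $S\le s^*$. We call $k$ the *critical ordering cost*.

The equation $\Lambda(u(S),S)=0$ forces $c'(\psi(S))<0$. Since $\delta$ is nondecreasing, we recover the 45-degree property: $\psi'\le1$ almost everywhere.

Call $S>s^*$ *regular* if $Q$ is continuous at $u(S)$. If $U$ is strictly increasing on $[0,\infty)$, every $S>s^*$ is regular.

**Lemma 2.2.** *Let $\phi_K$ be differentiable at $S>s^*$. Then $\phi_K'(S)<0$ if and only if $k(S)>K$. If $k(S)<K$ and $S$ is regular, then $\phi_K'(S)>0$.*

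*Proof.* Put $\Delta=S-\phi_K(S)$. Since $V(\cdot,S)$ is strictly decreasing to the left of $s_*$,

$$k(S)>K\iff\Delta<\delta(S)\iff U(\Delta)<u(S)\iff H(\Delta,S)>0.$$

If $k(S)<K$, then $\Delta>\delta(S)$. Regularity then gives $U(\Delta)>u(S)$, so $H(\Delta,S)<0$. Now apply Lemma 2.1. □

The function $k$ may have jumps and a singular continuous part. The next lemma shows that both can only point upward. We write $x^\pm=\max(\pm x,0)$.

**Lemma 2.3.** *For every $b$ there is an $M>0$ such that $k(S)+MS$ is nondecreasing on $(-\infty,b]$. For almost every $S>s^*$,*

$$k'(S)^-=u(S)\,|c'(\psi(S))|\,\psi'(S)^+. \tag{2.5}$$

*Proof.* Let $s^*<S_1<S_2\le b$ and $\eta=S_2-S_1$. Write $u_i,\delta_i,\psi_i$ for the values at $S_i$. By monotonicity these are bounded in terms of $b$. We have $k(S_2)-k(S_1)=I_1+I_2$, where

$$I_1=V(S_2-\delta_1,S_2)-V(S_1-\delta_1,S_1),\qquad I_2=-\int_{\delta_1}^{\delta_2}c'(S_2-t)U(t)\,dt.$$

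Since $Q=\delta_1$ on $[u_1,U(\delta_1)]$, for every $S$ we have

$$V(S-\delta_1,S)=\int_0^{u_1}\big(c(S-\delta_1)-c(S-Q(r))\big)dr.$$

Hence $|I_1|\le M_1\eta$ for a constant $M_1$. Moreover $I_1/\eta\to u_1c'(\psi_1)$ as $S_2\downarrow S_1$, because $\Lambda(u_1,S_1)=0$.

For $t\ge\delta_1+\eta$ we have $c'(S_2-t)\le c'(\psi_1)<0$, so $I_2\ge-M_2\eta$. Also $k(S)\ge-M_3(S-s^*)$ on $(s^*,b]$, by (2.2). This proves the first claim.

Now let $u$ be continuous at $S_1$, and let $k$ and $\delta$ be differentiable there. If $\delta'(S_1)=0$, then $I_2=o(\eta)$ and $\psi'(S_1)=1$, which gives (2.5).

If $\delta'(S_1)>0$, then $u_1\le U(\delta_1)<u_2$, and letting $S_2\downarrow S_1$ gives $U(\delta_1)=u_1$. As $U$ and $c'$ are nondecreasing and right-continuous,

$$\lim I_2/\eta\ \ge\ u_1|c'(\psi_1)|\,\delta'(S_1).$$

Equality holds if $\psi'(S_1)>0$, since then the arguments $S_2-t\ge\psi_2$ approach $\psi_1$ from the right. Thus $k'\ge-u|c'(\psi)|\psi'$ at $S_1$, with equality if $\psi'>0$. This is again (2.5). □

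## 3. A counting formula for the local minima

A *downcrossing* of $K$ is a point with $k>K$ immediately to its left and $k<K$ immediately to its right. Upcrossings are defined symmetrically. Let $\nu_b(K)$ be the number of downcrossings in $(-\infty,b)$, and put $\nu=\nu_\infty$.

**Theorem 3.1.** *Let $s^*<b<\infty$. For every Borel function $w\ge0$ vanishing on $(-\infty,0]$,*

$$\int_0^\infty w(K)\,\nu_b(K)\,dK=\int_{s^*}^bw(k(S))\,u(S)\,|c'(\psi(S))|\,\psi'(S)^+\,dS. \tag{3.1}$$

*For almost every $K>0$ the numbers $N_b(K)$ and $\nu_b(K)$ are finite. For almost every $K\in(0,k(b))$,*

$$1\le N_b(K)\le1+\nu_b(K). \tag{3.2}$$

*If $S_0\ge s^*$ and almost every $S>S_0$ is regular, the upper bound is an equality for almost every such $K$ that exceeds $\sup_{S\le S_0}k(S)$.*

*Proof.* We use Banach's indicatrix formula in the following form (Federer 1969, Theorem 3.2.5). If $z$ is Lipschitz on a compact interval and $f\ge0$ is Borel, then

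$$\int f(y)\,|z'(y)|\,dy=\int\sum_{y:\,z(y)=K}f(y)\,dK. \tag{3.3}$$

Take $M$ from Lemma 2.3 for $b+1$. On $[s^*-1,b+1]$ the map $S\mapsto k(S)+(M+1)S$ has difference quotients at least $1$. Its inverse $\sigma$, extended as a constant across each jump, is therefore Lipschitz, and so is $z(y)=y-(M+1)\sigma(y)$.

The curve $(\sigma,z)$ traces the graph of $k$ with its jumps filled in. Where $\sigma'=0$ we have $z'=1$. Where $\sigma'>0$ we have $z=k(\sigma)$ and $z'=k'(\sigma)\sigma'$.

Apply (3.3) with $f=1$, and then with the indicator of the set where $z'$ is zero or undefined. For almost every $K$, the equation $z=K$ thus has finitely many solutions, and $z'\ne0$ at each of them. Those with $z'<0$ correspond to the downcrossings and the others to the upcrossings. Now take $f=w(z)\mathbf 1\{z'<0,\ \sigma<b\}$, substitute $S=\sigma(y)$ and use (2.5). This gives (3.1).

For such a $K>0$, the crossings divide $(-\infty,b+1)$ into finitely many intervals, on which alternately $k<K$ and $k>K$. By Lemma 2.2, $\phi_K$ is nondecreasing on intervals of the first kind and strictly decreasing on those of the second kind. Hence every peak in $(-\infty,b]$ ends at an upcrossing. Conversely, an upcrossing ends a peak unless $\phi_K$ is constant on the whole preceding interval.

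This exception cannot occur on the first interval, which contains $(-\infty,s_*)$. Under the hypotheses of the last claim it cannot occur on a later one either, since $\phi_K'>0$ almost everywhere there. Finally, if $K<k(b)$, there are exactly $1+\nu_b(K)$ upcrossings in $(-\infty,b]$. □

The exceptional values of $K$ cannot be dispensed with.

**Proposition 3.2.** *Let $c(x)=x^++10x^-$ and $K=1$. There is a demand density, positive and infinitely differentiable on $[0,\infty)$ and with finite mean, for which $\phi_K$ has infinitely many peaks in a bounded interval.*

*Proof.* Put $a=\log1.1$. Choose a smooth $\beta\ge0$, supported in $(0,a)$, with infinitely many isolated zeros. Let $m(x)=e^x+\varepsilon\beta''(x)$ and solve the Volterra equation $f+m*f=m$ on $[0,\frac12]$.

The solution is smooth, depends continuously on $\varepsilon$ in the uniform norm, and equals $1$ for $\varepsilon=0$. For small $\varepsilon>0$ it is therefore positive with integral less than $1$, and it extends to a density of the required kind.

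The renewal density on $[0,\frac12]$ is then $m$, so $W(x)=e^x-1+\varepsilon\beta(x)$ there. For $0<S<a$, (2.2) gives

$$V(-a,S)=10\,W(S+a)-11\,W(S)=1-11\varepsilon\beta(S).$$

Thus $\phi_1\le-a$ on $(0,a)$, with equality exactly at the zeros of $\beta$. Each isolated zero is a peak. □

## 4. The average number of local minima

Except in Section 4.4, we assume from now on that

$$c(x)=\mathbb E\big[h(x-D)^++p(D-x)^+\big],\qquad h,p>0. \tag{4.1}$$

The lead time demand $D\ge0$ may have any distribution $G$ with finite mean. Thus $c'=(p+h)G-p$. Put

$$\rho=1+\frac hp,\qquad\tilde U(x)=\mathbb E\,U(x-D),\qquad\tilde W(x)=\mathbb E\,W(x-D),\qquad\bar N(T)=\frac1T\int_0^TN(K)\,dK.$$

For $s\le0$, formula (2.2) becomes

$$V(s,S)=p\,W(S-s)-(p+h)\,\tilde W(S). \tag{4.2}$$

### 4.1. The two averages

**Lemma 4.1.** *For all large $S$ we have $u(S)=\rho\tilde U(S)$ and $c'(\psi(S))=-p$. As $S\to\infty$,*

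$$u(S)\sim\rho S/\mu,\qquad\delta(S)\sim\rho S,\qquad k(S)\sim h\rho S^2/(2\mu).$$

*With $b_T=\sqrt{2\mu T/(h\rho)}$, as $T\to\infty$,*

$$\frac1T\int_0^T\nu(K)\,dK=\frac ph\cdot\frac2{b_T^2}\int_{s^*}^{b_T}S\,\psi'(S)^+\,dS+o(1). \tag{4.3}$$

*Proof.* For $u\ge U(S)$ we have $\Lambda(u,S)=(p+h)\tilde U(S)-pu$. The elementary renewal theorem gives $\tilde U(S)\sim U(S)\sim S/\mu$ and $Q(r)\sim\mu r$. So $\rho\tilde U(S)>U(S)$ for large $S$, and this value is the zero $u(S)$.

It follows that $\delta(S)\sim\rho S$. Hence eventually $\psi(S)<0$ and $c'(\psi(S))=-p$. By (4.2), $k(S)\sim(p\rho^2-p\rho)S^2/(2\mu)=h\rho S^2/(2\mu)$.

Take $w=\mathbf 1_{(0,T]}$ in (3.1) and let $b\to\infty$. For each $\varepsilon>0$ and large $T$, the set $\{0<k\le T\}$ lies in $(s^*,(1+\varepsilon)b_T]$ and contains $[S_1,(1-\varepsilon)b_T]$, with $S_1$ fixed. Since $0\le(\psi')^+\le1$, we obtain (4.3). □

Recall that $F$ is *spread out* if some convolution power of $F$ has a nonzero absolutely continuous component.

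**Theorem 4.2.** *Assume (4.1), with $F$ and $G$ fixed.*

(i) *$N(K)$ is finite for almost every $K$, and $\limsup_{T\to\infty}\bar N(T)\le1+p/h$.*

(ii) *If $F$ is spread out, then $\int_1^\infty(N(K)-1)K^{-1/2}dK<\infty$ and $\bar N(T)=1+O(T^{-1/2})$.*

(iii) *If $F$ is not spread out, then $\lim_{T\to\infty}\bar N(T)=1+p/h$ for Lebesgue almost every value of $p/h$.*

*Proof.* (i) Since $k(S)\to\infty$, each $\phi_K$ is eventually strictly decreasing. Theorem 3.1 therefore gives $1\le N\le1+\nu<\infty$ almost everywhere. Now insert $\psi'\le1$ in (4.3).

(ii) The ratio $u/\sqrt k$ is bounded on $\{k\ge1\}$, and $\int_0^1\nu\,dK<\infty$. By (3.1), it suffices to show that $\{\psi'>0\}$ has finite Lebesgue measure.

Choose the unit of stock so that $\mu=1$. By Stone's decomposition (Stone 1966; Asmussen 2003, Section VI.1), $U=U_1+U_2$, where $U_2$ is a finite nonnegative measure and $U_1$ has a bounded nonnegative density $m_1$ with $m_1(x)\to1$.

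Fix $\varepsilon>0$ with $1+2\varepsilon<\rho$. The measure $d\tilde U$ dominates the measure with density $\mathbb E\,m_1(x-D)$, and this density tends to $1$. So for large $S_1<S_2$,

$$u(S_2)-u(S_1)\ge(1+2\varepsilon)(S_2-S_1).$$

In this range, taking preimages under $u$ does not increase Lebesgue measure. In particular $\delta'=Q'(u)u'$ almost everywhere. Hence, up to a null set, $\psi'(S)>0$ implies that $u(S)$ lies in

$$E=\{r:Q'(r)<1/(1+2\varepsilon)\}.$$

It remains to show that $E$ has finite measure. Let $\gamma=dU_1/dU\in[0,1]$. For large $r<r'$,

$$\int_r^{r'}\gamma(Q(y))\,dy\le U_1\big([Q(r),Q(r')]\big)\le(1+\varepsilon)\big(Q(r')-Q(r)\big).$$

So $\gamma(Q(r))\le(1+\varepsilon)Q'(r)$ for almost every large $r$. For such $r$ in $E$ this gives $1-\gamma(Q(r))\ge\varepsilon/(1+2\varepsilon)$. But $\int_0^\infty(1-\gamma(Q(r)))\,dr$ is the total mass of $U_2$, which is finite.

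(iii) Now $U$ is carried by a Borel set $Z$ of Lebesgue measure zero, so $Q(r)\in Z$ for almost every $r$. For a nondecreasing function, $\int_{Q^{-1}(Z)}Q'(r)\,dr$ is at most the measure of $Z$. Therefore

$$Q'=0\quad\text{almost everywhere}. \tag{4.4}$$

For each $S$ with $\tilde U(S)>0$ it follows that $Q'(\rho\tilde U(S))=0$ for almost every $\rho>1$. By Fubini's theorem, for almost every $\rho$ this holds at almost every such $S$.

Fix such a $\rho$. Then almost every large $S$ is regular. Since $\tilde U$ has a finite derivative almost everywhere, the chain rule also gives $\delta'=0$, that is, $\psi'=1$, at almost every large $S$. So $N=1+\nu$ for almost every large $K$, and the right side of (4.3) tends to $p/h$. □

**Remark 4.3.** Exceptional ratios in (iii) do exist. Take $Y=1$, $D=0$ and $p=h=1$. For $s<0$, the right derivative of $V(s,\cdot)$ is $U(S-s)-2U(S)$. It is nonnegative for $S<\lfloor-s\rfloor$ and nonpositive afterwards. So every set $\{\phi_K\ge s\}$ is an interval, and $N(K)=1$ for all $K$.

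### 4.2. Discrete order quantities

For integer demands we can name a countable set containing all exceptional ratios. We can also show that the average is the typical value, up to rounding.

**Theorem 4.4.** *Assume (4.1). Let $Y$ and $D$ be integer valued, with the support of $Y$ having greatest common divisor $1$. Suppose that*

$$\rho\tilde U(n)\ne U(j)\quad\text{for all large integers }n\text{ and all integers }j. \tag{4.5}$$

*Then $\bar N(T)\to1+p/h$. If moreover $p/h$ is not an integer, then*

$$N(K)\in\{1+\lfloor p/h\rfloor,\ 1+\lceil p/h\rceil\}$$

*for all $K\in(0,T)$ outside a set of measure $o(T)$.*

*Proof.* For large $n$, the functions $u$ and $\delta$ are constant on the cell $[n,n+1)$, and $\delta=n+j_n$ there for an integer $j_n$. The jumps of $Q$ occur at values $U(j)$, so (4.5) makes all large $S$ regular. As $\psi'=1$ inside the cells, the first claim follows from (4.3).

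Put $A_j(n)=\mu\big(U(n+j)-\rho\tilde U(n)\big)$. Then $j_n=j$ if and only if $A_{j-1}(n)<0\le A_j(n)$. By the discrete renewal theorem, as $n\to\infty$ and uniformly in $j\ge0$,

$$A_j(n+1)-A_j(n)\to-h/p,\qquad A_j(n)-A_{j-1}(n)\to1. \tag{4.6}$$

Restrict attention to $n\ge n_0$, where the first difference lies between $-2h/p$ and $-h/(2p)$. For large $j$, the sequence $A_j(\cdot)$ decreases from a large positive value to $-\infty$. The condition $j_n=j$ reads $0\le A_j(n)<1+o(1)$, and its solutions tend to infinity with $j$. By (4.6), their number differs from $p/h$ by at most $1+o(1)$. Since $p/h$ is not an integer, this number is $\lfloor p/h\rfloor$ or $\lceil p/h\rceil$ for large $j$.

On a cell with $j_n=j$, the function $k$ falls linearly from $V(-j,n)$ to $V(1-j,n+1)$. Let $K_j=\max_{n\ge n_0}V(-j,n)$. By (4.2),

$$V(-j,n+1)-V(-j,n)=pA_j(n)/\mu,$$

so the maximum is attained where $A_j$ changes sign. If $j_n=j$, then $A_j(n)$ and $A_{j-1}(n)$ are bounded, and $n$ is a bounded number of steps from both sign changes. Hence there is an $M$ such that, for all large $j$ and all such $n$,

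$$K_j-M\le V(-j,n)\le K_j,\qquad K_{j-1}-M\le V(1-j,n+1)\le K_{j-1}.$$

Also $K_j-K_{j-1}\ge pU(j-1)\to\infty$, by (4.2).

For large $j$ and almost every $K\in(K_{j-1},K_j-M)$, there is thus one downcrossing in each cell with $j_n=j$ and none elsewhere. These intervals cover $(0,T)$ up to measure $o(T)$. □

**Remark 4.5.** Let the arrivals be Poisson with rate $\lambda$ and the lead time be $L$. If $\lambda L>0$ and the probabilities of the integer demand sizes are rational, then $U(j)$ is rational, while $\tilde U(n)$ is a positive rational multiple of $e^{-\lambda L}$. So (4.5) holds for every rational $p/h$. With unit demands, $\lambda L=1$ and $p/h=10$, the limiting average is exactly $11$.

### 4.3. Erlang demands

Bázsa and den Iseger illustrate their algorithm with Gamma demands of shape $200$, which are spread out but nearly deterministic. The next theorem shows how such demands pass from one average to the other. Let

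$$\vartheta_t(x)=\sum_{j\in\mathbb Z}e^{-2\pi^2j^2t}e^{2\pi ijx}$$

be the density of a centered normal variable of variance $t$, taken modulo $1$. Define

$$J(t)=\int_0^1\!\!\int_0^1\big(\vartheta_{\rho t}(y)-\rho\,\vartheta_t(x)\big)^+dx\,dy.$$

**Theorem 4.6.** *Assume (4.1) with $p/h$ irrational. Let the demands be Erlang with mean $1$ and $\alpha$ phases. Let $D$ be the sum of $X$ demands, where $X$ is independent of them and has a fixed distribution with finite mean. Then for every $\tau>0$,*

$$\lim_{\alpha\to\infty}\bar N\big(\tfrac12h\rho\,\alpha^2\tau^2\big)=1+\frac ph\cdot\frac2{\tau^2}\int_0^\tau t\,J(t)\,dt. \tag{4.7}$$

*Moreover $J(0+)=1$, and $J(t)=0$ for all large $t$. So the right side tends to $1+p/h$ as $\tau\to0$ and to $1$ as $\tau\to\infty$.*

*Proof.* If $\Pi$ is Poisson with mean $\alpha x$, then $U(x)=1+\mathbb E\lfloor\Pi/\alpha\rfloor$. So for $x\ge0$ we have $x\le U(x)\le x+1$ and $x-\mathbb EX\le\tilde U(x)\le x+1$. Lemma 4.1 therefore holds uniformly in $\alpha$. Every $S>s^*$ is regular. Setting $\psi'=0$ on $[0,s^*]$, we must prove that

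$$\alpha^{-2}\int_0^{\alpha\tau}S\,\psi'(S)^+\,dS\to\int_0^\tau tJ(t)\,dt. \tag{4.8}$$

With $\omega=e^{2\pi i/\alpha}$, the renewal density is

$$m(x)=\alpha\,\mathbb P(\Pi\equiv-1\bmod\alpha)=\sum_{-\alpha/2<j\le\alpha/2}\omega^je^{\alpha x(\omega^j-1)}.$$

Let $t=x/\alpha$ stay in a compact subset of $(0,\infty)$. The $j$th term has modulus at most $e^{-8j^2t}$, and for fixed $j$ it equals $e^{2\pi ijx-2\pi^2j^2t}+o(1)$. Hence $m(x)=\vartheta_t(x)+o(1)$, uniformly.

The same holds for $\tilde m=\tilde U'$. Indeed, $m-\tilde m=\sum_{n\ge1}\mathbb P(X>n)f^{*n}$, where $f$ is the demand density. The weights are summable, $f^{*n}\le m$, and each $f^{*n}$ tends to $0$ uniformly in the range considered.

Fix $t>0$ and a positive integer $R$. Differentiating $U(\delta)=\rho\tilde U$ and using $\delta(S)\sim\rho S$, we get

$$\delta'(S)=\frac{\rho\,\vartheta_t(S)}{\vartheta_{\rho t}(\delta(S))}+o(1)\qquad\text{uniformly on }[\alpha t,\alpha t+R].$$

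Introduce the coordinates $\xi=\int_0^S\vartheta_t$ and $\zeta=\int_0^{\delta(S)}\vartheta_{\rho t}$. Then $d\zeta/d\xi=\rho+o(1)$. So $(\xi,\zeta)$ stays within $o(1)$ of a segment of slope $\rho$ and horizontal length $R$. Furthermore

$$\psi'(S)^+\,dS=\big(\Gamma(\xi,\zeta)+o(1)\big)\,d\xi,\qquad\Gamma=\Big(\frac1{\vartheta_t(S)}-\frac\rho{\vartheta_{\rho t}(\delta)}\Big)^+.$$

As a function of $(\xi,\zeta)$, $\Gamma$ is continuous and has period $1$ in each variable. Since $\rho$ is irrational, the Kronecker–Weyl theorem applies. As $R\to\infty$, the mean of $\Gamma$ over the segment tends to $\int_0^1\!\int_0^1\Gamma\,d\xi\,d\zeta=J(t)$, uniformly in the starting point.

Let $a_{\alpha,R}(t)\in[0,1]$ be the mean of $(\psi')^+$ over $[\alpha t,\alpha t+R]$. We have shown that

$$\lim_{R\to\infty}\limsup_{\alpha\to\infty}|a_{\alpha,R}(t)-J(t)|=0.$$

The left side of (4.8) equals $\int_0^\tau t\,a_{\alpha,R}(t)\,dt+O(R/\alpha)$, so (4.8) follows by bounded convergence.

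Finally, $1-J(t)=\iint\min\big(\vartheta_{\rho t}(y),\rho\vartheta_t(x)\big)\,dx\,dy\le2\varepsilon+\rho\int_\varepsilon^{1-\varepsilon}\vartheta_t$ for $0<\varepsilon<\frac12$. This gives $J(0+)=1$. As $t\to\infty$, $\vartheta_t\to1$ uniformly. Since $\rho>1$, the integrand of $J$ eventually vanishes. □

### 4.4. Smooth convex costs

For nonlinear costs the role of $p/h$ is played by a ratio of slopes. We show this in the limit of small, frequent demands.

Let $c$ be twice continuously differentiable with $c''>0$. For $S>s^*$ let $\psi_0(S)<s^*$ solve $c(\psi_0(S))=c(S)$, and put

$$k_0(S)=\int_{\psi_0(S)}^S\big(c(S)-c(x)\big)\,dx.$$

Define $S_K=k_0^{-1}(K)$ and $s_K=\psi_0(S_K)$. This is the optimal policy for a constant demand flow of rate $1$.

**Proposition 4.7.** *Let $c$ be as above, let the demands be $\varepsilon Y$, and let the normalized ordering cost in (2.1) be $K/(\varepsilon\mu)$. Write $N_b^\varepsilon(K)$ for the number of peaks in $(-\infty,b]$. If $b>s^*$ and $0<T<k_0(b)$, then*

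$$\limsup_{\varepsilon\to0}\int_0^TN_b^\varepsilon(K)\,dK\le\int_0^T\Big(1+\frac{|c'(s_K)|}{c'(S_K)}\Big)dK.$$

*If $F$ is not spread out, the limit exists and equals the right side.*

*Proof.* The scaling amounts to replacing $U$ by $\varepsilon\mu U(\cdot/\varepsilon)$ in Sections 2 and 3. This function and its generalized inverse converge locally uniformly to the identity on $[0,\infty)$. So $\Lambda(u,S)\to c(S)-c(S-u)$. Consequently $u\to S-\psi_0$, $\psi\to\psi_0$ and $k\to k_0$, pointwise and boundedly on $(s^*,b]$.

Since $k_0'(S)=(S-\psi_0(S))c'(S)$, the inequality follows from (3.1), (3.2) and $\psi'\le1$, by the substitution $K=k_0(S)$.

For fixed $\varepsilon$, the derivative $\partial_S\Lambda$ is locally bounded below by a positive constant, and $\Lambda$ is locally Lipschitz in $u$. So the difference quotients of $u(S)$ are locally bounded away from $0$, and preimages of null sets under $u$ are null. If $F$ is not spread out, (4.4) then shows that almost every $S$ is regular and has $\psi'(S)=1$. Both inequalities used above become equalities. □

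## 5. The number of local searches

The 45-degrees algorithm shrinks a feasibility interval from both ends. Suppose its searches are carried out exactly and each local search ends at a peak. Until an optimum is found, every pass of the main loop moves the left end to a new peak, without skipping an optimal level.

The number of these passes is therefore at most $N^-(K)$, the number of peaks to the left of the smallest optimal order-up-to level. For $N^-$ no limit in $T$ is needed.

**Theorem 5.1.** *Assume (4.1) and let $T>0$. Let $\bar S$ maximize $\phi_T$, and put $\bar s=\phi_T(\bar S)$ and $\bar\Delta=\bar S-\bar s$. Let*

$$B=h\int_{[0,\bar\Delta]}\mathbb E(\bar S-t-D)^+\,U(dt)$$

*be the holding cost per cycle of this optimal policy. Then*

$$\frac1T\int_0^TN^-(K)\,dK\le\Big(1+\frac ph\Big)\frac BT.$$

*If $D=0$, then $B/T\le e-1$.*

*Proof.* The convex function $y\mapsto\int_{[0,\bar\Delta]}c(y-t)\,U(dt)$ is minimal at $\bar S$. So $H(\bar\Delta,S)\le0$ for $S<\bar S$, and $H(\bar\Delta,\bar S)\ge0$.

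Let $(S-\Delta,S)$ be optimal for some $K<T$. Adding the optimality inequalities for $K$ and $T$ gives $U(\Delta)\le U(\bar\Delta)$. By concavity of $\Lambda$ in $u$, we get $H(\Delta,\bar S)\ge0$. If $S>\bar S$, the policy $(\bar S-\Delta,\bar S)$ is therefore also optimal for $K$. Hence the smallest optimal level for $K$ is at most $\bar S$.

For almost every $K$, each peak to the left of that level is followed by an interval of strict decrease, which ends in a downcrossing before the level is reached. Thus $N^-(K)\le\nu_{\bar S}(K)$ for almost every $K<T$.

For $s^*<S<\bar S$ we have $u(S)\le U(\bar\Delta)$. The equation $\Lambda(u(S),S)=0$ then gives

$$p\,u(S)=(p+h)\int_0^{u(S)}G(S-Q(r))\,dr\le(p+h)\int_{[0,\bar\Delta]}G(S-t)\,U(dt).$$

Insert this in (3.1), together with $|c'(\psi)|\le p$ and $\psi'\le1$. Since $\int_{-\infty}^yG(x)\,dx=\mathbb E(y-D)^+$, we obtain

$$\int_0^\infty\nu_{\bar S}(K)\,dK\le\frac{p+h}{h}\,B.$$

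Now let $D=0$ and $a=-\bar s>0$, so that $B=hW(\bar S)$. Optimality gives $V(\bar s,S)\le T$ for all $S\ge\bar s$, with equality at $\bar S$. Conditioning on the first demand yields

$$T=V(\bar s,\bar S)\le c(\bar s)-c(\bar S)+T.$$

So $h\bar S\le pa$, which is the upper bound of Zheng and Federgruen (1991).

Put $g(x)=1+hW(x)/T$. By (4.2), the inequality $V(\bar s,\cdot)\le T$ says that

$$g(x)\le\rho\,g(x-a),\qquad x\ge0.$$

Since $g$ is convex and $g(0)=1$, on $[0,a]$ we have $g(x)\le1+hx/(pa)\le e^{hx/(pa)}$. As $\rho\le e^{h/p}$, the recursion extends the bound $g(x)\le e^{hx/(pa)}$ to all $x\ge0$. Taking $x=\bar S$ gives $1+B/T\le e$. □

## References

ASMUSSEN, S. 2003. *Applied probability and queues.* Second edition. Springer, New York.

BANACH, S. 1925. *Sur les lignes rectifiables et les surfaces dont l'aire est finie.* Fundamenta Mathematicae, 7(225–236).

BÁZSA, E. AND DEN ISEGER, P. 2001. *Optimal continuous order quantity (s, S) policies: the 45-degrees algorithm.* Tinbergen Institute Discussion Paper TI 2001-102/4.

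FEDERER, H. 1969. *Geometric measure theory.* Springer, Berlin.

FEDERGRUEN, A. AND ZIPKIN, P. 1985. *Computing optimal (s, S) policies in inventory models with continuous demands.* Advances in Applied Probability, 17(424–442).

KAC, M. 1943. *On the average number of real roots of a random algebraic equation.* Bulletin of the American Mathematical Society, 49(314–320).

ROBERTS, D. 1962. *Approximations to optimal policies in a dynamic inventory model.* In Studies in applied probability and management science, eds. K. Arrow, S. Karlin and H. Scarf. Stanford University Press.

SAHIN, I. 1982. *On the objective function behavior in (s, S) inventory models.* Operations Research, 30(709–724).

SPIELMAN, D. AND TENG, S.-H. 2004. *Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time.* Journal of the ACM, 51(385–463).

STONE, C. 1966. *On absolutely continuous components and renewal theory.* Annals of Mathematical Statistics, 37(271–275).

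VEINOTT, A. AND WAGNER, H. 1965. *Computing optimal (s, S) inventory policies.* Management Science, 11(525–552).

WAGNER, H., O'HAGAN, M. AND LUNDH, B. 1965. *An empirical study of exactly and approximately optimal inventory policies.* Management Science, 11(690–723).

ZHENG, Y.-S. AND FEDERGRUEN, A. 1991. *Finding optimal (s, S) policies is about as simple as evaluating a single policy.* Operations Research, 39(654–665).
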